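\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of existence of relaxed equilibria in time-inconsistent
drift control of nondegenerate scalar diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

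\begin{document}
\maketitle

\begin{abstract}
We give a short proof that mean-field time-inconsistent control problems have a
relaxed open-loop equilibrium adapted to the driving Brownian motion. The state
is a nondegenerate scalar diffusion controlled through its drift, the action set
is compact, and the data and their first derivatives in the state variables are
bounded and uniformly continuous. In the same setting we show that a control is
an equilibrium if it is a weak limit, jointly with the Brownian motion, of
solutions to the associated $n$-person games. These results were stated by Nguwi
and Privault, whose theorem also asserts that the games always have solutions.
We disprove that assertion, and replace it by an explicit construction of
controls that solve the games up to an expected error $o(1/n)$ per player.
The proofs rest on an exact formula for cost differences and on Girsanov's
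theorem.
\end{abstract}

\section{Introduction}

In a stochastic control problem, an agent steers a random system so as to make
an expected cost as small as possible. When the cost depends nonlinearly on
conditional expectations, as in mean-variance portfolio selection, Bellman's
principle breaks down, and the agent may later wish to abandon a plan that was
optimal when it was made. Such problems are called time-inconsistent.

One response is to commit to the initial plan, as in \citet{zhouli}. Another is
to regard the successive selves of the agent as players and to look for an
equilibrium, see \citet{ekeland}, \citet{yong} and \citet{bjork}. We are
concerned with open-loop equilibria, for which a deviation leaves the later
control process unchanged. They were introduced for linear-quadratic models by
\citet{hu}, and characterized by a maximum principle in \citet{djehiche}.
\citet{hamaguchi} solved the resulting forward-backward systems for Lipschitz
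coefficients and short horizons.

Existence on an arbitrary horizon was addressed by \citet{np}, for the cost
\begin{equation}\label{cost}
J_t(\mu)=\E_t\bigg[g\big(X^\mu_T,\E_t[\Psi(X^\mu_T)]\big)
+\int_t^T\!\!\int_U h\big(s,X^\mu_s,\E_t[\Phi(X^\mu_s)],v\big)\mu_s(dv)ds\bigg]
\end{equation}
and the dynamics
\begin{equation}\label{sde}
dX^\mu_t=\int_U b(t,X^\mu_t,v)\mu_t(dv)dt+\sigma(t,X^\mu_t)dW_t,
\qquad X^\mu_0=x_0\in\real .
\end{equation}
Here $\mu$ is a relaxed control, and $\E_t$ is the conditional expectation given
the path of the Brownian motion $W$ up to time $t$. Their main result
(Theorem~2.4 and Corollary~2.5 of the arXiv version, whose numbering we quote)
makes three assertions, for bounded smooth data, compact $U$ and nondegenerate
$\sigma$:
\begin{enumerate}[(I)]
\item the game in which $n$ players control $n$ consecutive time intervals has a
solution, for every $n$;
\item weak limits of such solutions, as $n\to\infty$ along a subsequence, are
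equilibria;
\item an equilibrium exists.
\end{enumerate}

We prove (II) and (III) under Assumption~\ref{ass} below, which is implied by
their hypotheses, see Theorem~\ref{main} and Corollary~\ref{exist}. In (II),
weak convergence is taken jointly with $W$, and we explain below why it has to
be. \emph{Assertion} (I) \emph{is false as stated}: in the example of
Proposition~\ref{counter}, the game has no solution once $n$ is large. We prove
in its place that the game can be solved up to an expected error $o(1/n)$ per
player. We also extend (II) to such approximate solutions, so that equilibria
are still obtained as limits of $n$-person games.

The argument has three ingredients. The first is an exact formula for the
difference of two costs in terms of a Hamiltonian (Lemma~\ref{identity}). The
second is the continuity of this Hamiltonian (Lemma~\ref{cont}). Together they
give one expansion that serves both for the games and for the limit problem,
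and (II) follows at once. They replace the two maximum principles, the estimates
on the variational equation and the stability theory of backward equations used
in \citet{np}. The third ingredient is the compactness of feedback controls for
convergence in probability (Lemma~\ref{compact}), which provides a limit adapted
to $W$. We need no existence theorem for optimal controls and no fixed point
theorem. Beyond basic stochastic calculus, we quote only three classical
results, due to Zvonkin, Krylov and Young. They are stated in the appendix, and
none of them is needed for (II).

The closest recent results that we know of are those of \citet{wyzz} and
\citet{wz}. They obtain relaxed equilibria, for control problems and for mean
field games respectively, from parabolic estimates, Young measures and fixed
point theorems. Their equilibria are of closed-loop type and the inconsistency
comes from a dependence on the initial time, so they do not cover
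\eqref{cost}--\eqref{sde}. The use of a compact weak topology on feedbacks,
which we share with these works, goes back to \citet{borkar}.

The setting is fixed in the rest of this section. Section~\ref{sec:char}
characterizes the games and the equilibria, Section~\ref{sec:constr} contains the
main theorem, and Section~\ref{sec:counter} gives the counterexample to (I).

\subsection*{Preliminaries}

We work on the Wiener space over $[0,T]$, with canonical process $W$ and
augmented filtration $(\F_t)_{t\in[0,T]}$. Conditional quantities such as
\eqref{cost} are computed by fixing the path of $W$ on $[0,t]$ and integrating
over its later increments. Let $U\subset\real$ be compact, let $\mathcal P(U)$
be the set of probability measures on $U$, and let $\|\cdot\|$ be the supremum
norm on $\C(U)$. For $f\in\C(U)$ and a finite signed measure $m$ on $U$ we write
\[
f(m):=\int_U f(v)m(dv),
\]
and likewise $b(t,x,m)$ and $h(t,x,y,m)$. The least maximizer of $f$ is a lower
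semicontinuous, hence Borel, function of $f\in\C(U)$. The letter $C$ stands for
constants that depend only on the data.

\begin{assumption}\label{ass}
\begin{enumerate}[i)]
\item The functions $b,\sigma,\Phi,\Psi$ are differentiable in $x$, and $h,g$
are differentiable in $(x,y)$. These six functions and their first derivatives
in those variables are bounded and uniformly continuous.
\item We have $\sigma\geq\sigma_0$ for some constant $\sigma_0>0$.
\end{enumerate}
\end{assumption}

Let $\Lambda$ be the compact metrizable space of measures $\lambda_t(dv)dt$ on
$[0,T]\times U$, with $\lambda_t\in\mathcal P(U)$, under the weak topology. The
set $\R$ of \emph{relaxed controls} consists of the progressively measurable
$\mathcal P(U)$-valued processes, which we also view as $\Lambda$-valued random
variables. A control is \emph{strict} if its values are Dirac masses. For
$\mu,\nu\in\R$, the control $\nu\otimes_{t,\eps}\mu$ equals $\nu$ on
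$[t,t+\eps]$ and $\mu$ elsewhere. Its state at time $t$ is still $X^\mu_t$, so
the next definition agrees with Definition~1.3 and Equation~(2.1) of \citet{np}.

\begin{definition}\label{def}
\begin{enumerate}[i)]
\item A control $\mu\in\R$ is an equilibrium if, for every $\nu\in\R$,
\[
\lim_{\eps\downarrow0}\frac{J_t(\mu)-J_t(\nu\otimes_{t,\eps}\mu)}{\eps}\leq0,
\qquad\text{a.e. }t\in[0,T],\quad\P\text{-a.s.}
\]
\item Let $\Delta_n=T/n$ and $t_k=k\Delta_n$. A control $\mu\in\R$ solves the
$n$-person game if, for every $\nu\in\R$,
\begin{equation}\label{game}
J_{t_k}(\mu)\leq J_{t_k}(\nu\otimes_{t_k,\Delta_n}\mu),
\qquad k=0,\ldots,n-1,\quad\P\text{-a.s.}
\end{equation}
\end{enumerate}
\end{definition}

We measure the failure of \eqref{game} by the \emph{regret} of player $k$,
\[
\rho_{n,k}(\mu):=\sup_{\nu\in\R}
\E\big[J_{t_k}(\mu)-J_{t_k}(\nu\otimes_{t_k,\Delta_n}\mu)\big]\geq0 .
\]
A deviation can be confined to any event of $\F_{t_k}$, so $\mu$ solves the game
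exactly when all $n$ regrets vanish.

For $\mu^n,\mu\in\R$ we write $\mu^n\to\mu$ if
\begin{equation}\label{conv}
\int\varphi\,d\mu^n\longrightarrow\int\varphi\,d\mu\quad\text{in }L^1(\P),
\qquad\varphi\in\C([0,T]\times U).
\end{equation}
This is convergence in probability in $\Lambda$, and it includes the almost sure
weak convergence used in the proof of \citet{np}. By Lemma~\ref{elem}(c), it is
equivalent to the weak convergence of the law of $(\mu^n,W)$ to that of
$(\mu,W)$. Assertion (II) would fail if $W$ were left out. Indeed, take $x_0=0$,
$b=g=0$, $\sigma=1$, $U=[-1,1]$ and $h=(v-\sin x)^2$. The control
$\delta_{\sin W_t}$ solves every game, and it has the same law as
$\delta_{-\sin W_t}$, which is not an equilibrium.

We finally attach an adjoint process to a \emph{pair} of controls
$\mu,\nu\in\R$ and a time $t$. For $\theta\in[0,1]$ and $s\in[0,T]$, let
\[
X^\theta_s=(1-\theta)X^\mu_s+\theta X^\nu_s,\qquad
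Y^\theta_s=\E_t\big[(1-\theta)\Phi(X^\mu_s)+\theta\Phi(X^\nu_s)\big].
\]
A bar denotes a derivative averaged along this segment, with control
argument $\nu_s$:
\[
\bar b_x(s)=\int_0^1\partial_xb(s,X^\theta_s,\nu_s)d\theta,\qquad
\bar h_y(s)=\int_0^1\partial_yh(s,X^\theta_s,Y^\theta_s,\nu_s)d\theta,
\]
and similarly for $\bar h_x(s)$, $\bar\sigma_x(s)$ and $\bar\Phi_x(s)$. The
variables $\bar g_x$, $\bar g_y$, $\bar\Psi_x$ are defined in the same way at
$s=T$, with $\Psi$ in place of $\Phi$. Set
\begin{gather*}
A=\bar g_x+\bar\Psi_x\E_t[\bar g_y],\qquad
B_s=\bar h_x(s)+\bar\Phi_x(s)\E_t[\bar h_y(s)],\\
\Gamma_{r,s}=\exp\bigg(\int_r^s\Big(\bar b_x(\tau)-\frac12\bar\sigma_x(\tau)^2\Big)d\tau
+\int_r^s\bar\sigma_x(\tau)dW_\tau\bigg).
\end{gather*}
With the Hamiltonian $H(t,x,y,v,p)=p\,b(t,x,v)-h(t,x,y,v)$, define for
$r\in[t,T]$
\begin{align}
p^{\mu,\nu}_{t,r}&=-\E_r\bigg[\Gamma_{r,T}A+\int_r^T\Gamma_{r,s}B_s\,ds\bigg],
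\label{adj}\\
H^{\mu,\nu}_{t,r}&=H\big(r,X^\mu_r,\E_t[\Phi(X^\mu_r)],\,\cdot\,,p^{\mu,\nu}_{t,r}\big)
\in\C(U).\nonumber
\end{align}
Both are bounded by a constant $C$, because $\E_r[\Gamma_{r,s}^2]\leq C$. When
$\nu=\mu$ the bars are ordinary derivatives, and \eqref{adj} is the usual first
order adjoint process. We abbreviate
\[
p^\mu_t:=p^{\mu,\mu}_{t,t},\qquad H^\mu_t:=H^{\mu,\mu}_{t,t}.
\]
These two processes are adapted, and $L^1$-continuous in $t$ by
Lemma~\ref{cont}, so we may take progressively measurable versions.

\section{Existence of equilibrium controls}

\subsection{Hamiltonian characterization of games and equilibria}
\label{sec:char}

The regrets and the equilibrium property are governed by the same quantity,
namely the amount by which a control fails to maximize $H^\mu_t$. Part (b) of
the next theorem is the relaxed form of the maximum principle of
\citet{djehiche}, which is stated without proof as Theorem~1.4 in \citet{np}.

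\begin{theorem}\label{char}
Let Assumption~\ref{ass}-i) hold, and let $\mu\in\R$.
\begin{enumerate}[(a)]
\item If $\mu^n\to\mu$ along an infinite set of integers $n$, then, uniformly
in $k$,
\begin{equation}\label{regret}
\rho_{n,k}(\mu^n)=\E\int_{t_k}^{t_{k+1}}
\Big(\max_UH^\mu_t-H^\mu_t(\mu^n_t)\Big)dt+o(1/n).
\end{equation}
\item The control $\mu$ is an equilibrium if and only if
$H^\mu_t(\mu_t)=\max_UH^\mu_t$ for a.e.\ $t$, $\P$-a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu^n\to\mu$ and $0<\eps_n\to0$. We claim that, uniformly in $\nu\in\R$ and
$t\in[0,T-\eps_n]$,
\begin{equation}\label{expansion}
\E\big[J_t(\mu^n)-J_t(\nu\otimes_{t,\eps_n}\mu^n)\big]
=\E\int_t^{t+\eps_n}H^\mu_r(\nu_r-\mu^n_r)dr+o(\eps_n).
\end{equation}
By Lemma~\ref{identity} below, it is enough to show that
$\E\|H^{\mu^n,\nu^n}_{\tau_n,r_n}-H^\mu_{r_n}\|\to0$ whenever
$r_n\in[\tau_n,\tau_n+\eps_n]$ and $\nu^n\in\R$ agrees with $\mu^n$ outside this
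interval. In that case $\nu^n\to\mu$. Arguing along subsequences, we may assume
that $\tau_n$ has a limit $t$. Then both Hamiltonians tend to $H^\mu_t$ by
Lemma~\ref{cont} below, and the claim follows.

Let $\hat\nu\in\R$ be given by the Dirac mass at the least maximizer of
$H^\mu_t$, $t\in[0,T]$.

(a) Take $\eps_n=\Delta_n$ and $t=t_k$ in \eqref{expansion}, and take the
supremum over $\nu$. The integral on the right is largest for $\nu=\hat\nu$.

(b) Fix $\nu\in\R$. We apply \eqref{expansion} with $\mu^n=\mu$ and $t=0$. As
$J_0$ is deterministic and $\E\|H^\mu_r-H^\mu_0\|\to0$ when $r\downarrow0$, we
obtain the case $t=0$ of
\begin{equation}\label{as}
J_t(\mu)-J_t(\nu\otimes_{t,\eps}\mu)
=\E_t\int_t^{t+\eps}H^\mu_t(\nu_r-\mu_r)dr+o(\eps),\qquad\P\text{-a.s.}
\end{equation}
This argument applies to any deterministic initial time and state. Given $t<T$,
fix the path of $W$ on $[0,t]$. For almost every such path, $\mu$ and $\nu$
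become controls for the problem driven by $(W_s-W_t)_{s\geq t}$ and started at
the now deterministic point $(t,X^\mu_t)$. The expectation, initial cost and
initial Hamiltonian of that problem are $\E_t$, $J_t$ and $H^\mu_t$. Hence
\eqref{as} holds for every $t<T$.

By Lebesgue's differentiation theorem, applied to a countable dense subset of
$\C(U)$, and by Fubini's theorem,
$\eps^{-1}\int_t^{t+\eps}(\nu_r-\mu_r)dr$ converges weakly to $\nu_t-\mu_t$ for
a.e.\ $t$, $\P$-a.s. Bounded convergence in \eqref{as} then yields
\[
\lim_{\eps\downarrow0}\frac{J_t(\mu)-J_t(\nu\otimes_{t,\eps}\mu)}{\eps}
=H^\mu_t(\nu_t)-H^\mu_t(\mu_t),\qquad\text{a.e. }t,\quad\P\text{-a.s.}
\]
This shows that the condition is sufficient, and the choice $\nu=\hat\nu$ shows
that it is necessary.
\end{proof}

We now prove the two lemmas used above, both under Assumption~\ref{ass}-i). The
first one is the familiar mean value linearization from proofs of the maximum
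principle, see Chapter~3 of \citet{yongzhou}. It has no remainder because we
kept the averaged derivatives in \eqref{adj}.

\begin{lemma}\label{identity}
If $\mu,\nu\in\R$ agree on $[0,t)$, then
\[
J_t(\mu)-J_t(\nu)=\E_t\int_t^TH^{\mu,\nu}_{t,r}(\nu_r-\mu_r)dr .
\]
\end{lemma}

\begin{proof}
Let $\xi=X^\nu-X^\mu$, and set
\[
\beta_r=b(r,X^\mu_r,\nu_r-\mu_r),\qquad
\eta_r=h\big(r,X^\mu_r,\E_t[\Phi(X^\mu_r)],\nu_r-\mu_r\big).
\]
We have $\xi_t=0$ and
$d\xi_s=(\bar b_x(s)\xi_s+\beta_s)ds+\bar\sigma_x(s)\xi_sdW_s$, so that
$\xi_s=\int_t^s\Gamma_{r,s}\beta_rdr$. The running cost of $\nu$ at time $s$
exceeds that of $\mu$ by
$\bar h_x(s)\xi_s+\bar h_y(s)\E_t[\bar\Phi_x(s)\xi_s]+\eta_s$. For the terminal
cost, the excess is $\bar g_x\xi_T+\bar g_y\E_t[\bar\Psi_x\xi_T]$. Since
$\E_t[F\,\E_t[G]]=\E_t[G\,\E_t[F]]$, we get
\[
J_t(\nu)-J_t(\mu)=\E_t\bigg[A\xi_T+\int_t^T(B_s\xi_s+\eta_s)ds\bigg]
=\E_t\int_t^T\big(\eta_r-p^{\mu,\nu}_{t,r}\beta_r\big)dr .
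\]
In the last step we substituted the formula for $\xi$, exchanged the integrals,
and conditioned on $\F_r$.
\end{proof}

\begin{lemma}\label{cont}
Let $\mu^n\to\mu$ and $\nu^n\to\mu$, and let $\tau_n\leq r_n$ both tend to $t$
in $[0,T]$. Then
\[
\sup_{s\in[0,T]}\E\big[|X^{\mu^n}_s-X^\mu_s|^2\big]\to0,\qquad
\E\big|p^{\mu^n,\nu^n}_{\tau_n,r_n}-p^\mu_t\big|\to0,\qquad
\E\big\|H^{\mu^n,\nu^n}_{\tau_n,r_n}-H^\mu_t\big\|\to0 .
\]
\end{lemma}

\begin{proof}
Let $e_n(s)=\int_0^sb(r,X^\mu_r,\mu^n_r-\mu_r)dr$. These processes are uniformly
bounded and uniformly Lipschitz in $s$, and $e_n(s)\to0$ in $L^1$ for each $s$
by Lemma~\ref{elem}(a). By Gronwall's inequality,
\[
\sup_s\E\big[|X^{\mu^n}_s-X^\mu_s|^2\big]\leq C\sup_s\E\big[e_n(s)^2\big]\to0,
\]
and the same holds for $X^{\nu^n}$.

We mark with an index $n$ the quantities attached to $(\mu^n,\nu^n,\tau_n)$, and
leave those attached to $(\mu,\mu,t)$ unmarked. Before it is integrated against
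$\nu^n_s$, each averaged derivative is a bounded random element of $\C(U)$. By
the convergence of the states, Lemma~\ref{elem}(b) and uniform continuity, it
converges in probability to its unmarked counterpart, for every $s$.
Lemma~\ref{elem}(a) and It\^o's isometry therefore give
\[
R^n_s:=\one_{\{s\geq r_n\}}\Gamma^n_{r_n,s}\longrightarrow
R_s:=\one_{\{s\geq t\}}\Gamma_{t,s}
\]
in probability, for $s\neq t$ and for $s=T$. As $\E[(R^n_s)^2]\leq C$, the
convergence also holds in $L^1(\P)$ and in $L^1(ds\otimes\P)$. Since
$\tau_n\leq r_n$, we can write
\[
-p^{\mu^n,\nu^n}_{\tau_n,r_n}
=\E_{r_n}\bigg[R^n_TA^n+\int_0^TR^n_s\bar h^n_x(s)ds\bigg]
+\int_0^T\E_{r_n}\big[R^n_s\bar\Phi^n_x(s)\big]\,\E_{\tau_n}\big[\bar h^n_y(s)\big]ds .
\]
The first term converges in $L^1$ to its unmarked counterpart by
Lemma~\ref{elem}(a)--(b). In the second term, Lemma~\ref{elem}(b) allows us to
replace $\E_{r_n}$ by $\E_{\tau_n}$, with an error that tends to $0$ in $L^1$.
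The term then becomes
\[
\E_{\tau_n}\int_0^T\E_{\tau_n}\big[R^n_s\bar\Phi^n_x(s)\big]\,\bar h^n_y(s)ds,
\]
which also converges to its unmarked counterpart by Lemma~\ref{elem}(a)--(b).
This proves the second limit. The third one follows, because
$X^{\mu^n}_{r_n}\to X^\mu_t$ and
$\E_{\tau_n}[\Phi(X^{\mu^n}_{r_n})]\to\Phi(X^\mu_t)$ in $L^1$.
\end{proof}

\subsection{Construction of equilibria by backward induction}
\label{sec:constr}

A \emph{feedback} is a Borel map $\pi:[0,T]\times\real\to\mathcal P(U)$. By
Theorem~\ref{classical}(a), the equation
\begin{equation}\label{fb}
dX_s=b\big(s,X_s,\pi(s,X_s)\big)ds+\sigma(s,X_s)dW_s
\end{equation}
has a unique strong solution from every initial point $(t,x)$. The solution from
$(0,x_0)$ defines the \emph{feedback control} $\mu_s=\pi(s,X_s)$, which belongs
to $\R$ and satisfies $X^\mu=X$. Deviations from such a control are still
understood as in Definition~\ref{def}. We write $Z^{t,x}$ for the solution of
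$dZ_s=\sigma(s,Z_s)dW_s$ with $Z_t=x$.

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[(a)]
\item Suppose that $\mu^n\to\mu^*$ in $\R$ along an infinite set of integers
$n$. Then $\mu^*$ is an equilibrium if and only if
$\sum_{k=0}^{n-1}\rho_{n,k}(\mu^n)\to0$. In particular, $\mu^*$ is an
equilibrium if each $\mu^n$ solves the $n$-person game.
\item There are strict feedback controls $\mu^{*n}$, $n\geq1$, such that
$\max_k\rho_{n,k}(\mu^{*n})=o(1/n)$. Every subsequence of $(\mu^{*n})_{n\geq1}$
has a further subsequence that converges to a feedback control, and this limit
is an equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Summing \eqref{regret} over $k$ and using Lemma~\ref{elem}(a), we find
\[
\sum_{k=0}^{n-1}\rho_{n,k}(\mu^n)\longrightarrow
\E\int_0^T\Big(\max_UH^{\mu^*}_t-H^{\mu^*}_t(\mu^*_t)\Big)dt .
\]
By Theorem~\ref{char}(b), this limit is zero exactly when $\mu^*$ is an
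equilibrium.

(b) For a feedback $\pi$, let $P^\pi_t(x)$ be the initial value of the adjoint
process when the problem is started at $(t,x)$ and controlled by $\pi$. This
function is bounded by $C$, and it depends only on the restriction of $\pi$ to
$[t,T)\times\real$. By \eqref{adj} and the Markov property in
Theorem~\ref{classical}(a), it is Borel in $x$, and the feedback control $\mu$
defined by $\pi$ satisfies $p^\mu_t=P^\pi_t(X^\mu_t)$.

We can therefore define a feedback $\pi^n$ on $[t_k,t_{k+1})\times\real$
successively for $k=n-1,\ldots,0$, by setting
\begin{equation}\label{scheme}
\begin{aligned}
q^n(t,x)&=\E\big[P^{\pi^n}_{t_{k+1}}\big(Z^{t,x}_{t_{k+1}}\big)\big],\\
\pi^n(t,x)&=\text{Dirac mass at the least maximizer of }
H\big(t,x,\Phi(x),\,\cdot\,,q^n(t,x)\big).
\end{aligned}
\end{equation}
At time $T$ we take any fixed Dirac mass. Let $\mu^{*n}$ be the resulting
control and $X^n$ its state. For $t\in[t_k,t_{k+1})$, the Girsanov density $L$
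that adds the drift of \eqref{fb} to $Z^{t,x}$ on $[t,t_{k+1}]$ satisfies
$\E[(L-1)^2]\leq e^{C/n}-1$. Hence, by the Markov property,
\begin{equation}\label{q}
\big|q^n(t,X^n_t)-\E_t\big[p^{\mu^{*n}}_{t_{k+1}}\big]\big|\leq C/\sqrt n,
\qquad t\in[t_k,t_{k+1}).
\end{equation}

By Lemma~\ref{compact} below, every subsequence has a further subsequence along
which $\mu^{*n}$ converges to a feedback control $\mu^*$. We argue along the
latter. By construction, $\mu^{*n}_t$ maximizes
$\widehat H^n_t:=H(t,X^n_t,\Phi(X^n_t),\cdot\,,q^n(t,X^n_t))$, so that
\begin{equation}\label{gap}
\max_UH^{\mu^*}_t-H^{\mu^*}_t(\mu^{*n}_t)
\leq2\big\|\widehat H^n_t-H^{\mu^*}_t\big\|,\qquad t<T.
\end{equation}
If $\tau_n\in[0,T)$ tends to $t$, then \eqref{q}, Lemma~\ref{cont} and
Lemma~\ref{elem}(b) show that $\widehat H^n_{\tau_n}$ and $H^{\mu^*}_{\tau_n}$
both tend to $H^{\mu^*}_t$ in $L^1$. As $[0,T]$ is compact, the expectation of
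\eqref{gap} thus tends to $0$ uniformly in $t$, and \eqref{regret} gives
$n\max_k\rho_{n,k}(\mu^{*n})\to0$. By part (a), $\mu^*$ is an equilibrium.
Finally, since the first subsequence was arbitrary, the estimate on the regrets
holds along the whole sequence.
\end{proof}

\begin{corollary}\label{exist}
Under Assumption~\ref{ass}, problem \eqref{cost}--\eqref{sde} has an equilibrium
$\mu^*\in\R$, of the form $\mu^*_t=\pi(t,X^{\mu^*}_t)$. Moreover, every weak
limit point of the laws of $(\mu^{*n})_{n\geq1}$ on $\Lambda$ is the law of such
an equilibrium.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main}(b), and recall that convergence in probability implies
convergence in law.
\end{proof}

It remains to prove compactness. For the laws of the state processes, a result
of this kind is due to \citet{borkar}. Using strong solvability to upgrade
convergence in law to convergence in probability is also a classical idea, see
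\citet{gk}, and \citet{mbp} for a related use of Girsanov's theorem. We give a
direct argument.

\begin{lemma}\label{compact}
Under Assumption~\ref{ass}, every sequence $(\mu^n)$ of feedback controls has a
subsequence that converges, in the sense of \eqref{conv}, to a feedback control.
\end{lemma}

\begin{proof}
By Theorem~\ref{classical}(c), we may assume that the feedbacks $\pi^n$ converge
as Young measures on $D=[0,T]\times\real$ to a feedback $\pi^\infty$. Let
$\mu^\infty$ be its control. Put $Z=Z^{0,x_0}$ and $\lambda^n_t=\pi^n(t,Z_t)$
for $n\leq\infty$. Fix $\varphi\in\C([0,T]\times U)$, and let
$F(\lambda)=\int\varphi\,d\lambda$.

\emph{1) We first show that $\lambda^n\to\lambda^\infty$.} The functions
$f_n(t,x)=\varphi(t,\pi^n(t,x)-\pi^\infty(t,x))$ are uniformly bounded and tend
to $0$ weakly$^*$ in $L^\infty(D)$. We have
\begin{equation}\label{square}
\E\big[|F(\lambda^n)-F(\lambda^\infty)|^2\big]
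=2\int_{D\times D}f_n(z)f_n(z')M(dz,dz'),
\end{equation}
where $M(S)=\E\int_0^T\int_t^T\one_S\big((t,Z_t),(s,Z_s)\big)ds\,dt$. If
$S\subset D\times D$ is a Lebesgue-null Borel set, then so are almost all of its
sections. The Markov property and two applications of
Theorem~\ref{classical}(b) then give $M(S)=0$. Thus $M$ has a density in
$L^1(D\times D)$. Approximating this density by finite sums of products
$\psi_1(z)\psi_2(z')$, with $\psi_1,\psi_2\in L^1(D)$, we see that
\eqref{square} tends to $0$.

\emph{2) We now restore the drift.} For $n\leq\infty$, let
\[
\alpha^n_t=\frac{b(t,Z_t,\lambda^n_t)}{\sigma(t,Z_t)},\qquad
W^n_t=W_t-\int_0^t\alpha^n_sds,\qquad
L^n=e^{\int_0^T\alpha^n_sdW_s-\frac12\int_0^T(\alpha^n_s)^2ds}.
\]
The $\alpha^n$ are uniformly bounded. Hence $\E[(L^n)^2]+\E[1/L^n]\leq C$, and
step 1) and Lemma~\ref{elem}(a) show that $W^n\to W^\infty$ uniformly on
$[0,T]$, in probability. Under $L^nd\P$, the process $W^n$ is a Brownian motion,
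and $Z$ solves \eqref{fb} with feedback $\pi^n$ and noise $W^n$. By uniqueness
in law, $(\lambda^n,W^n)$ has the same law under $L^nd\P$ as $(\mu^n,W)$ has
under $\P$. For any bounded continuous function $G$ on $\C([0,T])$, two
applications of the Cauchy--Schwarz inequality now give
\begin{align*}
\limsup_n\E\big|F(\mu^n)-G(W)\big|
&=\limsup_n\E\big[L^n|F(\lambda^n)-G(W^n)|\big]\\
&\leq C\,\E\big[|F(\lambda^\infty)-G(W^\infty)|^2\big]^{1/2}\\
&\leq C\,\E\big[L^\infty|F(\lambda^\infty)-G(W^\infty)|^4\big]^{1/4}\\
&=C\,\E\big[|F(\mu^\infty)-G(W)|^4\big]^{1/4}.
\end{align*}
The variable $F(\mu^\infty)$ is $\F_T$-measurable because the solution of
\eqref{fb} is strong. By Lemma~\ref{elem}(c), $F(\mu^n)\to F(\mu^\infty)$
in $L^1$.
\end{proof}

\section{An example of $n$-person games without solutions}
\label{sec:counter}

We show that the error $o(1/n)$ in Theorem~\ref{main}(b) cannot be replaced by
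zero, even if all relaxed controls are allowed. Take $T=3$, $x_0=0$, $U=[-1,1]$,
$\sigma=1$, $\Phi=\Psi=\sin$, and
\begin{equation}\label{example}
\begin{gathered}
b(t,x,v)=(1-t)^+v,\qquad h(t,x,y,v)=(t-2)^+\big(v^2-2v\phi(y)\big),\\
\phi(y)=y-2y^3,\qquad g(x,y)=-\frac{\kappa}{2}e^2y^2,\qquad|y|\leq1,
\end{gathered}
\end{equation}
where
\[
\kappa=\int_2^3(s-2)e^{-(s-1)}\big(1-3e^{-4(s-1)}\big)ds>0 .
\]
Only the values $|y|\leq1$ occur in \eqref{cost}. We extend $\phi$ and $g$ to
smooth functions of $y$ with compact support, so that Assumption~\ref{ass}
holds. The data are chosen so that, once the later controls are fixed, the last
player who can move the state wants its mean to be far from where the later
players expect it.

\begin{prop}\label{counter}
For the data \eqref{example} and all sufficiently large $n$, the $n$-person game
\eqref{game} has no solution in $\R$.
\end{prop}

\begin{proof}
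Suppose that $n\geq4$ and that $\mu$ is a solution, and write $X=X^\mu$. All
constants implied by $O(\cdot)$ are absolute.

\emph{1) The players acting after time $2$.} Let $s\in(2,3)$, and let $r$ be the
last grid point not exceeding $s$. Then $r>1$, so the player starting at $r$ has
no influence on the state. This player minimizes $h$ pointwise in $v$, and
$|\phi|\leq1$ on $[-1,1]$. Hence $\mu_s=\delta_{u_s}$ for a.e.\ $s\in(2,3)$,
$\P$-a.s., where, with $\ell=e^{-(s-r)/2}=1+O(1/n)$,
\begin{equation}\label{u}
u_s=\phi\big(\E_r[\sin X_s]\big)=\phi(\ell\sin X_r)
=\Big(\ell-\frac32\ell^3\Big)\sin X_r+\frac12\ell^3\sin(3X_r).
\end{equation}

\emph{2) The last player who moves the state.} Let $k$ be such that
$t_k<1\leq t_{k+1}$, so that $t_k>0$ and $t_{k+1}<2$. Let
$a=\int_{t_k}^1(1-t)dt$, which satisfies $0<a=O(n^{-2})$. We work on the event
$\{|X_{t_k}|\leq a\}\in\F_{t_k}$, which has positive probability by Girsanov's
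theorem.

For $\nu\in\R$, let $X'$ be the state controlled by
$\nu\otimes_{t_k,\Delta_n}\mu$, and put $m(\nu)=\E_{t_k}[X'_1]$. Then
$X'_1=N+V$, where $N=W_1-W_{t_k}$, $|V|\leq2a$ and $\E_{t_k}[V]=m(\nu)$. For
$j\in\{1,3\}$ we have $\E_{t_k}[\sin(jN)]=0$ and
\[
\sin(jX'_1)-\sin(jN)-jV=j\int_0^V\big(\cos(j(N+w))-1\big)dw
=O\big(a(N^2+a^2)\big).
\]
As there is no drift after time $1$, it follows that
\begin{equation}\label{sin}
\E_{t_k}[\sin(jX'_s)]=je^{-j^2(s-1)/2}m(\nu)+O(a/n),\qquad s\in[1,3].
\end{equation}
Taking $\nu=\mu$ in \eqref{sin} and using \eqref{u}, we get
\begin{equation}\label{Eu}
\E_{t_k}[u_s]=-\frac12e^{-(s-1)/2}\big(1-3e^{-4(s-1)}\big)m(\mu)+O(a/n).
\end{equation}
Let $y_s=\E_{t_k}[\sin X'_s]$. Up to a term that does not depend on $\nu$, the
cost $J_{t_k}(\nu\otimes_{t_k,\Delta_n}\mu)$ equals
\[
-2\int_2^3(s-2)\E_{t_k}[u_s]\phi(y_s)ds-\frac\kappa2e^2y_3^2
=\kappa\,m(\mu)m(\nu)-\frac\kappa2m(\nu)^2+O(a^2/n),
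\]
by \eqref{sin}, \eqref{Eu} and $\phi(y_s)=y_s+O(a^3)$. Therefore
\[
J_{t_k}(\mu)-J_{t_k}(\nu\otimes_{t_k,\Delta_n}\mu)
=\frac\kappa2\big(m(\nu)-m(\mu)\big)^2+O(a^2/n).
\]
The two constant controls $\nu=\delta_{\pm1}$ give $m(\nu)=X_{t_k}\pm a$. The
two corresponding right-hand sides add up to at least $\kappa a^2+O(a^2/n)$,
which is positive for large $n$. This contradicts \eqref{game}.
\end{proof}

\noindent\emph{Remark.}
In the recursion by which \citet{np} argue for (I), the later players react to
the state produced by a deviation. In \eqref{game}, and in the maximum principle
that they derive from it, the later controls stay fixed, so the recursion
concerns a different game. We have avoided two other steps of their argument.
First, tightness in $\Lambda$ does not by itself give a limit adapted to $W$,
and this is the reason for Lemma~\ref{compact}. Second, their Lemma~A.3 deduces
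convergence at almost every time from convergence in $\Lambda$, which fails for
$\mu^n_t=\delta_{\operatorname{sign}\sin(nt)}$. Lemma~\ref{elem}(a) is the
time-integrated statement that we use instead.

\appendix
\section{Appendix}

We first prove the elementary convergence facts used in the text.

\begin{lemma}\label{elem}
\begin{enumerate}[(a)]
\item If $\nu^n\to\mu$ and $f^n\to f$ in $L^1(ds\otimes\P;\C(U))$, then
$\int_0^Tf^n_s(\nu^n_s)ds\to\int_0^Tf_s(\mu_s)ds$ in $L^1(\P)$. The processes
$f^n$ and $f$ need not be adapted.
\item If $\xi_n\to\xi$ in $L^1(\P)$ and $\tau_n\to t$, then
$\E_{\tau_n}[\xi_n]\to\E_t[\xi]$ in $L^1(\P)$.
\item Let $\xi_n,\xi$ be bounded $\F_T$-measurable random variables, and let $K$
be a constant. Suppose that
$\limsup_n\E|\xi_n-G(W)|\leq K\,\E[|\xi-G(W)|^4]^{1/4}$ for every bounded
continuous function $G$ on $\C([0,T])$. Then $\xi_n\to\xi$ in $L^1(\P)$.
\end{enumerate}
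\end{lemma}

\begin{proof}
(a) For each control $\nu$, the map $f\mapsto\int_0^Tf_s(\nu_s)ds$ is a linear
contraction from $L^1(ds\otimes\P;\C(U))$ to $L^1(\P)$. By density, it suffices
to treat $f^n=f=\xi\varphi$, with $\xi$ a bounded random variable and
$\varphi\in\C([0,T]\times U)$. This case follows from \eqref{conv}.

(b) Conditional expectations are contractions of $L^1(\P)$, and the Brownian
martingale $(\E_s[\xi])_{s\in[0,T]}$ is continuous and uniformly integrable.

(c) By the triangle inequality,
$\limsup_n\E|\xi_n-\xi|\leq(K+1)\E[|\xi-G(W)|^4]^{1/4}$. The variables $G(W)$
are dense in $L^4(\F_T)$.
\end{proof}

The following classical results are used only in Section~\ref{sec:constr}, for
the construction of an equilibrium.

\begin{theorem}\label{classical}
Let $D=[0,T]\times\real$, and let $\sigma:D\to[\sigma_0,\infty)$, with
$\sigma_0>0$, be bounded, continuous, and Lipschitz in $x$ uniformly in $t$.
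\begin{enumerate}[(a)]
\item \textup{\citep{zvonkin,veretennikov}.} For any bounded Borel function
$\beta$ on $D$, the equation $dX_s=\beta(s,X_s)ds+\sigma(s,X_s)dW_s$ has a
strong solution $X^{t,x}$ from each $(t,x)\in D$, and pathwise uniqueness holds.
Consequently \textup{\citep[Chapters 6 and 8]{sv}}, all weak solutions $(X,W)$
from a given point have the same law, and the Markov property holds: the law of
$(X^{t,x}_s,W_s-W_t)_{s\geq t}$ is Borel in $(t,x)$, and at $x=X_t$ it is the
conditional law of $(X_s,W_s-W_t)_{s\geq t}$ given $\F_t$.
\item \textup{\citep[Chapter 2]{krylov}.} For every $(t,x)\in D$ and every Borel
function $f\geq0$ on $D$, the driftless solution satisfies
$\E\int_t^Tf(s,Z^{t,x}_s)ds\leq C\|f\|_{L^2(D)}$.
\item \textup{(Compactness of Young measures, see
\citealp[Chapter IV]{warga}.)} For any sequence of Borel maps
$\pi^n:D\to\mathcal P(U)$, there are a subsequence and a Borel map
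$\pi^\infty:D\to\mathcal P(U)$ such that, along the subsequence,
\[
\int_D\psi\big(z,\pi^n(z)\big)dz\longrightarrow
\int_D\psi\big(z,\pi^\infty(z)\big)dz,\qquad\psi\in L^1(D;\C(U)).
\]
\end{enumerate}
\end{theorem}

\end{document}
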